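\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newcounter{global}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\newtheoremstyle{note}{}{}{}{}{\itshape}{.}{.5em}{}
\theoremstyle{note}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\itm#1{{\rm(\textit{\romannumeral#1})}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Mod}{\mathrm{Mod}^*}
\newcommand{\cl}[2][\Gamma]{[#2]^*_{#1}}
\newcommand{\du}{{\downarrow\uparrow}}
\newcommand{\pr}[1]{\langle #1\rangle}

\begin{document}

\title{Witnessed non-redundancy of graded attribute implications over infinite structures of degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  Vychodil proved that over a finite residuated lattice with an idempotent
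  truth-stressing hedge, every set of graded attribute implications has an
  equivalent with saturated consequents and witnessed non-redundancy.
  We keep the set of attributes finite and allow arbitrary complete residuated
  lattices. We show that the result remains true for all finite sets of
  implications. For arbitrary sets, we prove it under a weak descending chain
  condition, and the equivalent set we obtain is canonical; over finite
  lattices it is computable in polynomial time. If the fixed points of the
  hedge are linearly ordered, the condition is also necessary: when it fails,
  some set of implications in two attributes has no non-redundant equivalent
  at all. Finally, for a continuous t-norm with any such hedge, we prove that
  all finite data tables have systems of pseudo-intents if and only if the
  hedge is the identity and the t-norm is isomorphic to the \L ukasiewicz or
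  the product t-norm. In these two cases, every finite table has a finite
  system of pseudo-intents which determines a minimal base.
\end{abstract}

\section{Introduction}
This paper is concerned with the existence of non-redundant sets of graded
attribute implications. These formulas are the if-then rules of formal concept
analysis of data in which objects have attributes to degrees. Their meaning
depends on a complete residuated lattice of degrees and on a linguistic
hedge~\cite{BeVy}. For yes/no attributes, Guigues and Duquenne~\cite{GuDu}
showed that the implications valid in a finite table have a canonical
non-redundant base, whose antecedents are called pseudo-intents. The graded
counterpart is a system of pseudo-intents. Every such system yields a
non-redundant base, but its definition is a fixed-point condition which may have
several solutions or none.

Belohlavek and Vychodil showed that there is exactly one solution if the lattice
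is finite and the hedge is globalization, and that there may be none if the
lattice is infinite, see~\cite{BeVy} and Example~5.13 therein.
Vychodil~\cite{Vy1} identified the bases given by systems of pseudo-intents with
the non-redundant bases that have saturated consequents and in which each
antecedent is a model of the other formulas. The last property is called
witnessed non-redundancy. In~\cite{Vy2}, he proved that over a finite lattice
with any hedge, each set of implications can be brought to this form. This
settled the existence of systems of pseudo-intents over finite lattices. Among
recent contributions, Konecny~\cite{Ko} computes the base for finite lattices
with globalization, and Ojeda-Hern\'andez et al.~\cite{OCCM} characterize
quasi-closed elements in the fuzzy setting. As far as we know, \cite{Vy2} is
still the most general existence theorem for arbitrary hedges. It does not
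cover the structures on the real unit interval which are standard in fuzzy
logic, and it does not single out one of the possible systems.

We strengthen the theorem of~\cite{Vy2} in three steps. First, for finite sets
of implications, we remove the finiteness of the lattice. Second, for arbitrary
sets of implications, we replace it by a weak chain condition and obtain a
canonical result. The condition cannot be weakened when the fixed points of the
hedge form a chain. This case includes all hedges on linearly ordered lattices
and globalization on all lattices. Third, we determine all continuous t-norms
and hedges for which every finite table has a system of pseudo-intents. Up to
isomorphism, there are just two such pairs. The set of attributes is finite
throughout.

Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:problem}, we
state the results, derive their consequences, and say which earlier ideas they
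build on. Section~\ref{sec:proof} contains the proofs, followed by examples,
and Section~\ref{sec:concl} lists the questions we leave open.

\section{Preliminaries}\label{sec:prelim}
We use the notation of~\cite{Vy2} and refer to~\cite{BeVy} for background.
Throughout, $\LL=\pr{L,\wedge,\vee,\otimes,\rightarrow,0,1}$ is a complete
residuated lattice. That is, $L$ is a complete lattice with bounds $0$ and $1$,
$\pr{L,\otimes,1}$ is a commutative monoid, and $a\otimes b\leq c$ is equivalent
to $a\leq b\rightarrow c$. It follows that $\otimes$ distributes over all
suprema. Powers $a^n$ and idempotents refer to $\otimes$. By a hedge we always
mean an idempotent truth-stressing one, i.e., a map ${}^*\!:L\to L$ with
$1^*=1$, $a^*\leq a$, $(a\rightarrow b)^*\leq a^*\rightarrow b^*$, and
$a^{**}=a^*$. We denote its set of fixed points by
\begin{align*}
  K=\{a^*;\, a\in L\}.
\end{align*}
A hedge is isotone and satisfies $a^*\otimes b^*\leq(a\otimes b)^*$. Hence $a^*$
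is the greatest element of $K$ below $a$, and $K$ contains $0$ and $1$ and is
closed under $\otimes$ and all suprema. The extreme cases are the identity
($K=L$) and globalization ($K=\{0,1\}$).

Let $Y$ be a finite non-empty set of attributes. The elements of $L^Y$ are
called $\LL$-sets, and $\subseteq$, $\cap$, $\cup$, $k\otimes M$, and
$k\rightarrow M$ are defined componentwise. We write $\{{}^{a\!}/y,z\}$ for the
$\LL$-set with value $a$ at $y$, value $1$ at $z$, and the least degree
elsewhere, and similarly in other cases. For $k\in K$, we call $k\rightarrow M$
a \emph{shift} of $M$. Shifts commute with intersections and satisfy
\begin{gather*}
  M\subseteq k\rightarrow M,\qquad
  k\rightarrow(l\rightarrow M)=(k\otimes l)\rightarrow M,\\
  \textstyle\bigl(\bigvee_i k_i\bigr)\rightarrow M=\bigcap_i(k_i\rightarrow M).
\end{gather*}

A graded attribute implication, or a formula, is an expression $A\Rightarrow B$
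with $A,B\in L^Y$. Put
$S(A,M)=\bigwedge_{y\in Y}(A(y)\rightarrow M(y))$. We say that $M$
\emph{satisfies} $A\Rightarrow B$ if $S(A,M)^*\leq S(B,M)$, and that it
\emph{violates} the formula otherwise. Since $S(A,M)^*$ is the greatest
$k\in K$ with $k\otimes A\subseteq M$, we see that $M$ violates
$A\Rightarrow B$ iff there is $k\in K$ such that
\begin{align}
  k\otimes A\subseteq M \quad\text{and}\quad k\otimes B\nsubseteq M,
  \label{eqn:mult}
\end{align}
or, equivalently, such that
\begin{align}
  A\subseteq k\rightarrow M \quad\text{and}\quad B\nsubseteq k\rightarrow M.
  \label{eqn:shift}
\end{align}

A theory $\Gamma$ is a set of formulas, possibly infinite. Its models are the
$\LL$-sets which satisfy all its formulas. By~\eqref{eqn:shift}, the set
$\Mod(\Gamma)$ of models is closed under intersections and shifts. The least
model containing $A$ is denoted by $\cl{A}$. Again by~\eqref{eqn:shift}, every
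model of $\Gamma$ satisfies $A\Rightarrow\cl{A}$. Theories with the same models
are equivalent, written $\Sigma\equiv\Gamma$. A theory is non-redundant if it is
not equivalent to any of its proper subsets, and minimal if no equivalent theory
has smaller cardinality.

Following~\cite{Vy1}, $\Sigma$ has saturated consequents if $B=\cl[\Sigma]{A}$
for all $A\Rightarrow B\in\Sigma$. The non-redundancy of $\Sigma$ is witnessed if
$A\in\Mod(\Sigma\setminus\{A\Rightarrow B\})$ for all $A\Rightarrow B\in\Sigma$.
For brevity, we call $\Sigma$ a \emph{witnessed theory} if it is non-redundant,
has saturated consequents, and its non-redundancy is witnessed. Equivalently,
each formula in $\Sigma$ has the form $P\Rightarrow\cl[\Sigma]{P}$, where
$P\neq\cl[\Sigma]{P}$ and $P$ satisfies all the other formulas in $\Sigma$.

A formal $\LL$-context $\mathbf{I}=\pr{X,Y,I}$ is a table with a finite
non-empty set $X$ of objects and rows $I_x\in L^Y$ for $x\in X$. Its intents are
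the fixed points of the closure operator
\begin{align}
  M^\du=\textstyle\bigcap_{x\in X}\bigl(S(M,I_x)^*\rightarrow I_x\bigr),
  \label{eqn:intent}
\end{align}
i.e., the intersections of shifts of rows. A theory is complete in $\mathbf{I}$
if its models are exactly the intents; an example is
$\{A\Rightarrow A^\du;\, A\in L^Y\}$. A complete theory which is minimal is a
minimal base of $\mathbf{I}$. A set $\mathcal{P}$ of non-intents is a
\emph{system of pseudo-intents} if, for every non-intent $P$, we have
$P\in\mathcal{P}$ iff $P$ satisfies $Q\Rightarrow Q^\du$ for all
$Q\in\mathcal{P}\setminus\{P\}$. This holds iff the theory
$\{P\Rightarrow P^\du;\, P\in\mathcal{P}\}$ determined by $\mathcal{P}$ is
witnessed and complete in $\mathbf{I}$, see~\cite[Theorem~10]{Vy1}.

\section{Problem setting and results}\label{sec:problem}
The construction in~\cite{Vy2} starts from a non-redundant theory with saturated
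consequents. It repeatedly picks two distinct formulas $A\Rightarrow B$ and
$C\Rightarrow D$ and enlarges $A$ to $A\cup(S(C,A)^*\otimes D)$. If $\LL$ is
finite, the process stops. By~\cite[Theorem~1]{Vy2}, the outcome is then an
equivalent witnessed theory, which is minimal if the input is. We ask when an
equivalent witnessed theory exists if $\LL$ is infinite. The process may then
run forever, even for two formulas (Example~\ref{ex:forever}). For finite
theories, however, this is a defect of the process only.

\begin{theorem}\label{th:finite}
  Let $\LL$ be any complete residuated lattice with any hedge, and let $\Gamma$
  be a finite theory. Then there is a witnessed theory $\Sigma\equiv\Gamma$ with
  $|\Sigma|\leq|\Gamma|$, and it is obtained by $2|\Gamma|$ computations of least
  models. In particular, if $\Gamma$ is minimal, then so is $\Sigma$.
\end{theorem}

Over an infinite $\LL$, a theory need not have a finite equivalent, even if it
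is complete in a table with a single entry. To treat all theories, we introduce
a condition on $\LL$ and ${}^*$. Recall that an ordered set satisfies the
descending chain condition (DCC) if it contains no infinite strictly decreasing
sequence. Write $g\otimes L=\{g\otimes a;\, a\in L\}$. The condition is
\begin{align}
  \textstyle\bigvee G=1,\quad\text{where }
  G=\{g\in K;\ g\otimes L \text{ satisfies DCC}\}.
  \tag{W}\label{eqn:W}
\end{align}
It holds for every hedge if $L$ satisfies DCC, since then $1\in G$. It is
strictly weaker than DCC, even on chains (Example~\ref{ex:W}).

We also need a rule which selects one witnessed theory from the many that may
exist. Call $P\in L^Y$ \emph{stable} for $\Gamma$ if $P\notin\Mod(\Gamma)$ and
\begin{align}
  k\rightarrow P=P \quad\text{or}\quad k\rightarrow P\in\Mod(\Gamma)
  \qquad\text{for each } k\in K.
  \label{eqn:stable}
\end{align}
Stability depends only on $\Mod(\Gamma)$. For a context, we define it using the
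intents in place of the models. Under globalization, all non-models are stable.

\begin{theorem}\label{th:canonical}
  Let $\LL$ and ${}^*$ satisfy~\eqref{eqn:W}, and let $\Gamma$ be any theory.
  Then:
  \begin{enumerate}
  \item[\itm{1}]
    there is exactly one witnessed theory $\Sigma\equiv\Gamma$ whose antecedents
    are all stable;
  \item[\itm{2}]
    if $\LL$ is finite, then $\Sigma$ can be computed in time polynomial in
    $|L|$, $|Y|$, and $|\Gamma|$.
  \end{enumerate}
\end{theorem}

Thus, also in the finite setting of~\cite{Vy2}, we get a normal form: two
theories are equivalent iff they yield the same $\Sigma$. This normal form need
not be minimal (Example~\ref{ex:goedel}). Applying the theorem to a complete
theory of a context gives the following.

\begin{corollary}\label{cor:pseudo}
  Under~\eqref{eqn:W}, every formal\/ $\LL$-context has exactly one system of
  pseudo-intents which consists of stable $\LL$-sets.
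  \qed
\end{corollary}

The next theorem shows that~\eqref{eqn:W} is exactly the right hypothesis when
$K$ is a chain. Without it, we lose even plain non-redundancy.

\begin{theorem}\label{th:exact}
  Let $\LL$ be a complete residuated lattice with a hedge whose set $K$ of fixed
  points is linearly ordered. Then the following are equivalent:
  \begin{enumerate}
  \item[\itm{1}]
    every theory in every finite $Y$ is equivalent to a witnessed theory;
  \item[\itm{2}]
    every theory in two attributes is equivalent to a non-redundant theory;
  \item[\itm{3}]
    $\LL$ and ${}^*$ satisfy~\eqref{eqn:W}.
  \end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dense}
  For globalization, the conditions of Theorem~\ref{th:exact} hold iff $L$
  satisfies DCC. If $\LL$ is given by a left-continuous t-norm on $[0,1]$, they
  fail for every hedge.
\end{corollary}

On the unit interval, therefore, some theories have no witnessed equivalent.
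This leaves open what happens for the theories that matter in data analysis,
namely those which are complete in finite tables. We answer this question for
all continuous t-norms.

\begin{theorem}\label{th:tnorm}
  Let $\LL$ be given by a continuous t-norm on $[0,1]$ and let ${}^*$ be any
  hedge. Then the following are equivalent:
  \begin{enumerate}
  \item[\itm{1}]
    every formal\/ $\LL$-context has a finite system of pseudo-intents which
    determines a minimal base;
  \item[\itm{2}]
    every formal\/ $\LL$-context has a finite complete theory;
  \item[\itm{3}]
    every formal\/ $\LL$-context has a system of pseudo-intents;
  \item[\itm{4}]
    every formal\/ $\LL$-context with one object and at most two attributes has a
    system of pseudo-intents;
  \item[\itm{5}]
    ${}^*$ is the identity, and $\otimes$ is isomorphic to the \L ukasiewicz
    t-norm or to the product t-norm.
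  \end{enumerate}
\end{theorem}

\begin{remark}
  Several ingredients of the proofs have predecessors. The procedure behind
  Theorem~\ref{th:finite} is a graded version of Day's algorithm for ordinary
  implications~\cite{Day}, with the formulas updated in place as in~\cite{Du}.
  Vychodil~\cite{Vy1} closes all antecedents simultaneously, which works for
  globalization but can destroy equivalence for other hedges.
  Theorem~\ref{th:canonical} uses the recursion of Guigues and
  Duquenne~\cite{GuDu} on a restricted family of sets, as does Stumme's base
  relative to background implications~\cite{St}. The point here is that the
  hedge has no effect on the stable sets, and that under~\eqref{eqn:W} there are
  enough of them. The implication \itm{5}$\,\Rightarrow\,$\itm{2} of
  Theorem~\ref{th:tnorm} is a variant of the fact that a tropical polytope is an
  intersection of finitely many tropical half-spaces~\cite{GaKa,Jo}. We prove it
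  directly, because the bounds of the scale and the zero of the product t-norm
  need attention. Lemma~\ref{le:one} is in the spirit of the non-existence
  example in~\cite{BeVy}.
\end{remark}

\section{Proofs and notes}\label{sec:proof}
We prove the theorems in the order in which they were stated. For finite
theories, a single observation suffices.

\begin{lemma}\label{le:step}
  For any theory $\Delta$ and any $A,B\in L^Y$, we have
  $\Delta\cup\{A\Rightarrow B\}\equiv\Delta\cup\{\cl[\Delta]{A}\Rightarrow B\}$.
\end{lemma}
\begin{proof}
  Let $M\in\Mod(\Delta)$. Each shift of $M$ is a model of $\Delta$, so it
  contains $A$ iff it contains $\cl[\Delta]{A}$. The claim follows
  from~\eqref{eqn:shift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
  List the formulas of $\Gamma$ as $A_i\Rightarrow B_i$ for $i=1,\ldots,n$, and
  replace each $B_i$ by $\cl{A_i}$. This does not change the models. Then, for
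  $i=1,\ldots,n$ in turn, let $\Delta_i$ consist of the entries of the
  \emph{current} list other than the entry with index $i$, and put
  $P_i=\cl[\Delta_i]{A_i}$. Replace the entry with index $i$ by
  $P_i\Rightarrow B_i$, and delete it if $P_i=B_i$. Let $\Sigma$ consist of the
  entries of the final list.

  By Lemma~\ref{le:step}, the list stays equivalent to $\Gamma$. In particular,
  $B_i$ is a model of $\Delta_i$. Hence $A_i\subseteq P_i\subseteq B_i$ and
  $B_i=\cl{P_i}=\cl[\Sigma]{P_i}$. Right after step $i$, the $\LL$-set $P_i$
  satisfies all the other entries. Later steps only delete entries or enlarge
  their antecedents, so by~\eqref{eqn:shift} this remains true to the end. As
  $P_i\neq B_i$ for the surviving entries, $\Sigma$ is witnessed.
\end{proof}

We turn to Theorem~\ref{th:canonical}. In the next three lemmas, $\Gamma$ is a
fixed theory and stability refers to $\Gamma$.

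\begin{lemma}\label{le:crisp}
  Let $P$ be stable and let $A\Rightarrow B$ be satisfied by all models of
  $\Gamma$. Then $P$ violates $A\Rightarrow B$ iff $A\subseteq P$ and
  $B\nsubseteq P$.
\end{lemma}
\begin{proof}
  The ``if'' part is~\eqref{eqn:shift} for $k=1$. Conversely, let
  $A\subseteq k\rightarrow P$ and $B\nsubseteq k\rightarrow P$ for some $k\in K$.
  Then $k\rightarrow P$ violates $A\Rightarrow B$, so it is not a model of
  $\Gamma$. By~\eqref{eqn:stable}, it equals $P$.
\end{proof}

\begin{lemma}\label{le:enough}
  Assume~\eqref{eqn:W} and let $M\notin\Mod(\Gamma)$. Then
  $g\rightarrow M\notin\Mod(\Gamma)$ for some $g\in G$, and some shift of $M$ is
  stable.
\end{lemma}
\begin{proof}
  By~\eqref{eqn:W}, $M=\bigcap_{g\in G}(g\rightarrow M)$. Since models are closed
  under intersections, the required $g$ exists. The set
  \begin{align*}
    H=\{l\in g\otimes K;\ l\rightarrow M\notin\Mod(\Gamma)\}
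  \end{align*}
  contains $g$ and lies in $K\cap(g\otimes L)$, so it has a minimal element $l$.
  Put $P=l\rightarrow M$ and let $k\in K$. If
  $k\rightarrow P=(k\otimes l)\rightarrow M$ is not a model, then
  $k\otimes l\in H$. Minimality gives $k\otimes l=l$, and so $k\rightarrow P=P$.
\end{proof}

For stable $P$ and $Q$, write $Q\prec P$ if $Q\subsetneq P$ and
$\cl{Q}\nsubseteq P$. By Lemma~\ref{le:crisp}, this means that $Q\neq P$ and $P$
violates $Q\Rightarrow\cl{Q}$.

\begin{lemma}\label{le:wf}
  Under~\eqref{eqn:W}, the relation $\prec$ is well founded.
\end{lemma}
\begin{proof}
  Suppose that $P_0\succ P_1\succ\cdots$. By Lemma~\ref{le:enough}
  and~\eqref{eqn:stable}, there is $g\in G$ with $g\rightarrow P_0=P_0$. If
  $g\rightarrow P_n=P_n$, then
  \begin{align*}
    P_{n+1}\subseteq g\rightarrow P_{n+1}\subseteq g\rightarrow P_n=P_n.
  \end{align*}
  As $\cl{P_{n+1}}\nsubseteq P_n$, the shift $g\rightarrow P_{n+1}$ is not a
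  model, and thus it equals $P_{n+1}$. By induction, all values of all $P_n$ lie
  in $\{g\rightarrow a;\, a\in L\}$. By adjointness, $x\mapsto g\otimes x$ is an
  order isomorphism of this set onto $g\otimes L$, with inverse
  $x\mapsto g\rightarrow x$. Hence the set satisfies DCC. Since $Y$ is finite,
  this contradicts $P_0\supsetneq P_1\supsetneq\cdots$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:canonical}]
  For $\mathcal{Q}\subseteq L^Y$, put
  $\Sigma_\mathcal{Q}=\{Q\Rightarrow\cl{Q};\, Q\in\mathcal{Q}\}$.

  \itm{1}: By Lemma~\ref{le:wf} and well-founded recursion, there is exactly one
  set $\mathcal{P}$ of stable $\LL$-sets such that, for every stable $P$,
  \begin{align}
    P\in\mathcal{P}\quad\text{iff}\quad
    \text{there is no } Q\in\mathcal{P} \text{ with } Q\prec P.
    \label{eqn:rec}
  \end{align}
  Let $\Sigma=\Sigma_\mathcal{P}$. Then $\Mod(\Gamma)\subseteq\Mod(\Sigma)$. No
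  stable $P$ is a model of $\Sigma$: if $P\in\mathcal{P}$, it violates its own
  formula, and otherwise it violates the formula of some $Q\in\mathcal{P}$ with
  $Q\prec P$. Since $\Mod(\Sigma)$ is closed under shifts,
  Lemma~\ref{le:enough} yields $\Sigma\equiv\Gamma$. By~\eqref{eqn:rec}, each
  $P\in\mathcal{P}$ satisfies the formulas of all other members of
  $\mathcal{P}$, so $\Sigma$ is witnessed.

  Conversely, a witnessed theory which is equivalent to $\Gamma$ and has stable
  antecedents is of the form $\Sigma_\mathcal{Q}$. A member of $\mathcal{Q}$
  violates no formula of this theory except its own, while a stable set outside
  $\mathcal{Q}$ violates some formula. So $\mathcal{Q}$
  satisfies~\eqref{eqn:rec} and equals $\mathcal{P}$.

  \itm{2}: For $e\in K$, let $\mathcal{C}_e$ consist of all $M\in L^Y$ such that
  $e\rightarrow M=M$ and $k\rightarrow M\in\Mod(\Gamma)$ for all $k\in K$ with
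  $e\nleq k$. The family $\mathcal{C}_e$ is closed under intersections, and its
  members outside $\Mod(\Gamma)$ are stable. Each stable $P$ belongs to some
  $\mathcal{C}_e$: take for $e$ the product of all $k\in K$ with
  $k\rightarrow P=P$.

  We first show that $|\mathcal{P}|\leq|K|\cdot|\Gamma|$. It suffices to check
  that distinct $P,P'\in\mathcal{P}\cap\mathcal{C}_e$ cannot violate the same
  $A\Rightarrow B\in\Gamma$. If they did, then by Lemma~\ref{le:crisp},
  $P\cap P'$ would contain $A$ but not $B$. It would thus be stable, and there
  would be $Q\in\mathcal{P}$ with $Q\subseteq P\cap P'$ and
  $\cl{Q}\nsubseteq P\cap P'$. Say $\cl{Q}\nsubseteq P$. As $Q\nprec P$, we get
  $Q=P$, so $P\subsetneq P'$. As $P\nprec P'$, we get
  $B\subseteq\cl{P}\subseteq P'$, a contradiction.

  Now suppose that $\mathcal{Q}\subseteq\mathcal{P}$ has been found, starting
  from $\mathcal{Q}=\emptyset$. Let $\mathcal{S}$ be the set of stable models of
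  $\Sigma_\mathcal{Q}$. It contains $\mathcal{P}\setminus\mathcal{Q}$ and is
  disjoint from $\mathcal{Q}$. If it is empty, we are done. Otherwise, each
  minimal $R\in\mathcal{S}$ is a new member of $\mathcal{P}$, because any
  $Q\in\mathcal{P}$ with $Q\prec R$ would lie outside $\mathcal{Q}$ and hence in
  $\mathcal{S}$. To find such an $R$, compute for all $e\in K$ and
  $A\Rightarrow B\in\Gamma$ the least member $R_{e,A}$ of
  $\mathcal{C}_e\cap\Mod(\Sigma_\mathcal{Q})$ containing $A$. It is reached from
  $A$ by at most $|L|\cdot|Y|$ applications of the isotone map
  \begin{align*}
    M\mapsto(e\rightarrow M)\cup
    \bigcup_{k\in K,\ e\nleq k}\bigl(k\otimes\cl{k\rightarrow M}\bigr)\cup
    \bigcup_{Q\in\mathcal{Q}}\bigl(S(Q,M)^*\otimes\cl{Q}\bigr).
  \end{align*}
  Least models of $\Gamma$ are computed in the same way, by repeatedly adding
  $S(C,M)^*\otimes D$ to $M$ for $C\Rightarrow D\in\Gamma$. Keep those $R_{e,A}$
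  which are not models of $\Gamma$. They belong to $\mathcal{S}$, and by
  Lemma~\ref{le:crisp} each member of $\mathcal{S}$ contains one of them. A
  minimal one is therefore minimal in $\mathcal{S}$, and we add it to
  $\mathcal{Q}$. Each round takes polynomial time, and at most
  $|K|\cdot|\Gamma|$ sets are added.
\end{proof}

For Theorem~\ref{th:exact}, we need theories without non-redundant equivalents.
Let $Y=\{y,z\}$ and abbreviate $\{{}^{u\!}/y,{}^{v\!}/z\}$ by $\pr{u,v}$.
By~\eqref{eqn:mult}, if $\pr{u,1}$ satisfies $A\Rightarrow B$, then $\pr{u,v}$
violates it iff there is $k\in K$ with
\begin{align}
  k\otimes A\subseteq\pr{u,v}\quad\text{and}\quad k\otimes B(z)\nleq v.
  \label{eqn:atz}
\end{align}

\begin{lemma}\label{le:N}
  Let $\Gamma$ be a theory in $\{y,z\}$ such that all $\pr{u,1}$ are models of
  $\Gamma$ and $\Mod(\Gamma)\neq L^Y$. If $\Gamma$ has a non-redundant
  equivalent, then there are a formula $A\Rightarrow B$ satisfied by all models
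  of $\Gamma$ and a non-empty set $\mathcal{N}\subseteq L^Y$ such that:
  \begin{enumerate}
  \item[\itm{1}]
    for each $\pr{u,v}\in\mathcal{N}$, \eqref{eqn:atz} holds for some $k\in K$;
  \item[\itm{2}]
    if $\pr{u,v}\in\mathcal{N}$, then each shift of $\pr{u,v}$, and each
    $\pr{u',v}$ with $u'\leq u$, belongs to $\mathcal{N}\cup\Mod(\Gamma)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $\Sigma\equiv\Gamma$ be non-redundant. It is non-empty, so we may pick
  $A\Rightarrow B\in\Sigma$. Put
  $\mathcal{N}=\Mod(\Sigma\setminus\{A\Rightarrow B\})\setminus\Mod(\Gamma)$. This
  set is non-empty and its members violate $A\Rightarrow B$, which
  gives~\itm{1}. For~\itm{2}, note that $\mathcal{N}\cup\Mod(\Gamma)$ is the set
  of models of a theory and that $\pr{u',v}=\pr{u,v}\cap\pr{u',1}$.
\end{proof}

Call $D\subseteq L$ an \emph{open chain} if it is non-empty, linearly ordered,
and has no least element. Then $p\nleq\bigwedge D$ for all $p\in D$. We put
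\begin{align*}
  \sigma(D)=\textstyle\bigvee_{p\in D}\bigl(p\rightarrow\bigwedge D\bigr)^*\in K
\end{align*}
and distinguish two cases according to whether $\sigma(D)<1$ for some $D$.

\begin{lemma}\label{le:hard}
  Let $K$ be linearly ordered and let $\sigma(D)<1$ for some open chain $D$. Then
  some theory in $\{y,z\}$ has no non-redundant equivalent.
\end{lemma}
\begin{proof}
  Put $s=\sigma(D)$ and $d=\bigwedge D$. If there is $h\in K$ with $s<h<1$, fix
  one and put $t=\max(h,(h\rightarrow s)^*)$. Otherwise, put $h=1$ and $t=s$. In
  both cases, $(h\rightarrow s)^*\leq t<1$, and each $k\in K$ with $k\nleq t$
  satisfies $k\geq h$. Let
  \begin{align*}
    \Gamma=\{\pr{p,t}\Rightarrow\pr{0,1};\ p\in D\}.
  \end{align*}
  Suppose that $\Gamma$ has a non-redundant equivalent, and take $A\Rightarrow B$
  and $\mathcal{N}$ from Lemma~\ref{le:N}.

  A member of $\mathcal{N}$ is not a model of $\Gamma$. By~\eqref{eqn:shift}, it
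  has a shift $\pr{u,v}$ with $t\leq v<1$ and $u\geq p_0$ for some $p_0\in D$.
  By Lemma~\ref{le:N}\,\itm{2}, $\pr{p,v}\in\mathcal{N}$ for all $p\in D$ with
  $p\leq p_0$. For each such $p$, there is $k_p\in K$ with
  $k_p\otimes A\subseteq\pr{p,v}$ and $k_p\otimes B(z)\nleq v$. The latter forces
  $k_p\nleq t$, so $k_p\geq h$ and $h\otimes A(y)\leq p$. Taking the infimum over
  $p$, we get $h\otimes A(y)\leq d$.

  The $\LL$-set $N=\pr{A(y),v}$ violates $A\Rightarrow B$, as
  \eqref{eqn:mult} holds with $k_{p_0}$. On the other hand, let $k\in K$ and
  $p\in D$ satisfy $k\otimes\pr{p,t}\subseteq N$. Then
  $k\otimes h\otimes p\leq h\otimes A(y)\leq d$, so
  $k\otimes h\leq(p\rightarrow d)^*\leq s$. Hence
  $k\leq(h\rightarrow s)^*\leq t\leq v$, i.e., $k\otimes\pr{0,1}\subseteq N$.
  Thus $N$ is a model of $\Gamma$, a contradiction.
\end{proof}

In the remaining case, the failure of~\eqref{eqn:W} forces a copy of the
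\L ukasiewicz t-norm $\max(0,r+r'-1)$ at the top of $K$. We use the following
standard facts. A linearly ordered residuated lattice is an MV-algebra if it is
divisible (for $x\leq x'$, there is $k$ with $x=k\otimes x'$) and its negation is
involutive~\cite{Haj}. A non-trivial MV-algebra in which every element other
than the top is nilpotent embeds in the \L ukasiewicz algebra on $[0,1]$, and
every infinite subalgebra of the latter is dense in $[0,1]$,
see~\cite[Section~3.5]{CDM}.

\begin{lemma}\label{le:soft}
  Let $K$ be linearly ordered, let $\sigma(D)=1$ for all open chains $D$, and
  let~\eqref{eqn:W} fail. Then there is an idempotent $e\in K$ such that the
  ordered monoid $T=\{k\in K;\, k\geq e\}$ is isomorphic to $[0,1]$ with the
  \L ukasiewicz t-norm.
\end{lemma}
\begin{proof}
  Observe first that no open chain $D$ is closed under multiplication by some
  $k\in K\setminus\{1\}$. Otherwise $k\otimes p\nleq\bigwedge D$ for all
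  $p\in D$, so $(p\rightarrow\bigwedge D)^*<k$ by linearity, and
  $\sigma(D)\leq k<1$. This has two consequences. Each $k\in K\setminus\{1\}$ has
  an idempotent power, since otherwise its powers would form such a chain. Also,
  each idempotent $f\in K\setminus\{1\}$ belongs to $G$, since multiplication by
  $f$ fixes every element of $f\otimes L$.

  Let $e$ be the supremum of the idempotents in $K\setminus\{1\}$. It is an
  idempotent in $K$, and $e\leq\bigvee G<1$. Hence $T$ is closed under $\otimes$,
  and each $k\in T\setminus\{1\}$ satisfies $k^n=e$ for some $n$. Moreover, $T$
  is a complete residuated chain with least element $e$ and residuum
  $(x\rightarrow x')^*$.

  \emph{$T$ is densely ordered.} Since $1\notin G$, there is an open chain $D$ in
  $L$. All $(p\rightarrow\bigwedge D)^*$ with $p\in D$ are smaller than $1$ and
  their supremum is $1$. Thus $\bigvee(T\setminus\{1\})=1$. Given $x<x'$ in $T$,
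  distributivity yields $k\in T\setminus\{1\}$ with $k\otimes x'>x$. We also have
  $k\otimes x'<x'$, for otherwise $x'=k^n\otimes x'\leq e\leq x$ for large $n$.

  \emph{$T$ is divisible.} Let $x<x'$ in $T$ and put $k=(x'\rightarrow x)^*<1$.
  By density, $D=\{p\in T;\, p>k\}$ is an open chain and $(\bigwedge D)^*=k$. For
  $p\in D$, put $l_p=(p\rightarrow\bigwedge D)^*$. The element $l_p\otimes p$
  lies in $K$ and below $\bigwedge D$, so $l_p\otimes p\leq k$. Furthermore,
  $p\otimes x'>x$ by the choice of $k$. Since $\bigvee_p l_p=\sigma(D)=1$, we get
  \begin{align*}
    x=\textstyle\bigvee_p(l_p\otimes x)\leq
    \bigvee_p(l_p\otimes p\otimes x')\leq k\otimes x'\leq x.
  \end{align*}

  \emph{The negation $\neg x=(x\rightarrow e)^*$ of $T$ is involutive.} Suppose
  that $x<\neg\neg x$. Then $x=k\otimes\neg\neg x$ for some
  $k\in T\setminus\{1\}$, and so
  $\neg x=(k\rightarrow\neg\neg\neg x)^*=(k\rightarrow\neg x)^*$. Iterating, we
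  get $\neg x=(k^n\rightarrow\neg x)^*=1$ for large $n$. Hence
  $\neg\neg x=e\leq x$, a contradiction.

  By the facts quoted above, $T$ is isomorphic to a dense subalgebra of the
  \L ukasiewicz algebra on $[0,1]$. Being a complete lattice, this subalgebra is
  all of $[0,1]$.
\end{proof}

\begin{lemma}\label{le:luk}
  Let $K$ be linearly ordered and let $e$ and $T$ be as in the conclusion of
  Lemma~\ref{le:soft}. Then some theory in $\{y,z\}$ has no non-redundant
  equivalent.
\end{lemma}
\begin{proof}
  Denote the isomorphism from $[0,1]$ onto $T$ by $r\mapsto\overline{r}$. For
  $x\in L$ with $x\geq e$, let $|x|$ be the real number with
  $\overline{|x|}=x^*$. Thus $\overline{r}\leq x$ iff $r\leq|x|$. By
  adjointness, for $\delta\in[0,1]$,
  \begin{align}
    \bigl|\,\overline{1-\delta}\rightarrow x\,\bigr|=\min(1,|x|+\delta).
    \label{eqn:norm}
  \end{align}
  Let
  \begin{align*}
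    \Gamma=\bigl\{\pr{\overline{2r},e}\Rightarrow\pr{0,\overline{r}};\
    0<r\leq\tfrac12\bigr\}.
  \end{align*}
  We claim that, for $u,v\geq e$,
  \begin{align}
    \pr{u,v}\notin\Mod(\Gamma)\quad\text{iff}\quad 2|v|<|u|.
    \label{eqn:half}
  \end{align}
  If $2|v|<|u|$, the formula with $r=|u|/2$ is violated. Conversely, let
  $k\otimes\overline{2r}\leq u$ and $k\otimes\overline{r}\nleq v$ for some
  $k\in K$. Then $k\nleq e$, so $k=\overline{1-\varepsilon}$ for some
  $\varepsilon\geq0$. We get $2r-\varepsilon\leq|u|$ and $r-\varepsilon>|v|$,
  whence $2|v|<|u|$.

  Suppose that $\Gamma$ has a non-redundant equivalent, and take $A\Rightarrow B$
  and $\mathcal{N}$ from Lemma~\ref{le:N}. By~\eqref{eqn:shift} and
  Lemma~\ref{le:N}\,\itm{2}, $\mathcal{N}$ contains some
  $M=\pr{\overline{2r},v}$ with $v\geq e$ and $|v|<r\leq\frac12$. Put
  \begin{align*}
    \delta=\tfrac12(r-|v|),\qquad l=\overline{1-\delta},\qquad
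    N=\bigl\langle\,\overline{2|v|+\delta},\,v\bigr\rangle.
  \end{align*}
  By~\eqref{eqn:norm} and~\eqref{eqn:half}, neither $l\rightarrow M$ nor $N$ is a
  model of $\Gamma$, whereas $l\rightarrow N$ is one. By
  Lemma~\ref{le:N}\,\itm{2}, both $l\rightarrow M$ and $N$ are in $\mathcal{N}$.

  From $l\rightarrow M\in\mathcal{N}$, we get $B(z)\nleq l\rightarrow v$, i.e.,
  $l\otimes B(z)\nleq v$. From $N\in\mathcal{N}$, we get $k_1\in K$ with
  $k_1\otimes A\subseteq N$ and $k_1\otimes B(z)\nleq v$. Therefore,
  $k_2=\min(k_1,l)$ satisfies $k_2\otimes A\subseteq N$ and
  $k_2\otimes B(z)\nleq v$. In particular, $k_2\nleq e$, so $k_2\in T$. By
  divisibility, $k_2=l\otimes k$ for some $k\in T$. Then
  $k\otimes A\subseteq l\rightarrow N$ and $k\otimes B(z)\nleq l\rightarrow v$.
  Thus the model $l\rightarrow N$ of $\Gamma$ violates $A\Rightarrow B$, a
  contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
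  Theorem~\ref{th:canonical} gives \itm{3}$\,\Rightarrow\,$\itm{1}, and
  \itm{1}$\,\Rightarrow\,$\itm{2} is trivial. Suppose that~\itm{3} fails. If
  $\sigma(D)<1$ for some open chain $D$, then~\itm{2} fails by
  Lemma~\ref{le:hard}. Otherwise, it fails by Lemmas~\ref{le:soft}
  and~\ref{le:luk}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
  If $K=\{0,1\}$, then~\eqref{eqn:W} says that $1\in G$, i.e., that $L$ satisfies
  DCC. Now let $L=[0,1]$ and assume~\eqref{eqn:W}. Take a non-zero $g\in G$ and
  let $b$ be the least non-zero element of $g\otimes L$. Since
  $b=\bigvee_{l\in G}(l\otimes b)$, we have $l\otimes b\neq0$ for some $l\in G$,
  and then $l\otimes b=b$ by the choice of $b$. The powers of $l$ lie in
  $l\otimes L$, so one of them is an idempotent $f$. We have $f\neq0$ because
  $f\otimes b=b$. Let $x$ be the least non-zero element of
  $f\otimes L\subseteq l\otimes L$. Then $f\otimes x=x$, so $x>f\rightarrow0$.
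  But every $u>f\rightarrow0$ satisfies $u\geq f\otimes u\geq x$, which is
  impossible in a dense order.
\end{proof}

It remains to prove Theorem~\ref{th:tnorm}. We begin with its positive part.

\begin{lemma}\label{le:base}
  Let $\otimes$ be the \L ukasiewicz or the product t-norm, and let ${}^*$ be the
  identity. Then every formal\/ $\LL$-context $\pr{X,Y,I}$ has a complete theory
  with at most $|Y|\,(|Y|+1)^{|X|}+|Y|$ formulas.
\end{lemma}
\begin{proof}
  To treat both cases at once, we work on the real interval $[\theta,1]$ with
  $a\otimes b=\max(\theta,ab)$, so that $a\rightarrow b=b/a$ for $a>b$. The
  product t-norm is the case $\theta=0$. The map $r\mapsto2^{r-1}$ is an
  isomorphism from the \L ukasiewicz algebra onto the case $\theta=\frac12$. In
  this proof, $0$ denotes the real number.

  If $\theta=0$, let $\mu$ be the least positive entry of the table, or $1$ if
  there is none. For each $y\in Y$, take the auxiliary formula
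  $\{{}^{\mu/2\!}/y\}\Rightarrow\{{}^{\mu\!}/y\}$. An $\LL$-set $M$ violates it
  iff $0<M(y)<\mu$, so all rows satisfy it. If $\theta=\frac12$, we take no
  auxiliary formulas.

  Let $M$ be a non-intent which satisfies the auxiliary formulas. Choose $z\in Y$
  with $v=M(z)<M^\du(z)$. By~\eqref{eqn:intent},
  \begin{align}
    S(M,I_x)\rightarrow I_x(z)>v\quad\text{for all } x\in X.
    \label{eqn:sep}
  \end{align}
  Let $X'=\{x\in X;\, I_x(z)\leq v\}$. For $x\in X'$, \eqref{eqn:sep} gives
  $S(M,I_x)<1$. So there is $y_x\in Y$ with $M(y_x)>I_x(y_x)$ and
  $S(M,I_x)=I_x(y_x)/M(y_x)$. Split $X'$ into
  $X_0=\{x\in X';\, I_x(y_x)=0\}$, which is empty if $\theta=\frac12$, and
  $X_+=X'\setminus X_0$. For $x\in X_+$, put $\rho_x=I_x(z)/I_x(y_x)$.
  By~\eqref{eqn:sep}, $\rho_x\geq\rho_xM(y_x)>v$. Hence
  \begin{align*}
    b=\min\bigl(\{1\}\cup\{I_x(z);\, x\in X\setminus X'\}
    \cup\{\rho_x;\, x\in X_+\}\bigr)>v.
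  \end{align*}
  Put $a_x=\mu$ for $x\in X_0$ and $a_x=b/\rho_x$ for $x\in X_+$. In the latter
  case, $I_x(y_x)<a_x\leq1$ because $I_x(z)<b\leq\rho_x$. So all $a_x$ are
  degrees, and we can form
  \begin{align}
    A\Rightarrow\{{}^{b\!}/z\},\quad\text{where }
    A=\textstyle\bigcup_{x\in X'}\{{}^{a_x\!}/y_x\}.
    \label{eqn:formula}
  \end{align}

  Every row $I_x$ satisfies~\eqref{eqn:formula}. Indeed, for $x\notin X'$ we have
  $b\leq I_x(z)$. For $x\in X_0$, we have $S(A,I_x)=0$. For $x\in X_+$, we have
  $S(A,I_x)\leq I_x(y_x)/a_x=I_x(z)/b$. On the other hand, $M$
  violates~\eqref{eqn:formula}. For $x\in X_0$, the auxiliary formulas give
  $a_x\leq M(y_x)$. For $x\in X_+$, we have $M(y_x)/a_x=\rho_xM(y_x)/b>v/b$. As
  $v/b<1$, it follows that $S(A,M)>v/b=b\rightarrow M(z)$.

  The formula~\eqref{eqn:formula} depends only on $z$ and on the partial map
  $x\mapsto y_x$ from $X$ to $Y$. Thus at most $|Y|\,(|Y|+1)^{|X|}$ formulas
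  arise as $M$ varies. Together with the auxiliary ones, they form a theory of
  which no non-intent is a model. All rows are models, and hence so are all
  intents.
\end{proof}

For the negative part, $\otimes$ is a continuous t-norm. We use the
Mostert--Shields representation, see~\cite{Haj,KMP}. It states that the
non-idempotent elements form a disjoint union of open intervals $(s,e)$ with
idempotent endpoints, which we call components, and that $\otimes$ is isomorphic
to the \L ukasiewicz or the product t-norm on each $[s,e]$. Moreover,
$f\otimes u=\min(f,u)$ for every idempotent $f$ and every $u$. In particular,
the powers of an element of a component $(s,e)$ converge to $s$, and
\begin{align}
  u<u'\rightarrow u<e\quad\text{and}\quad(u'\rightarrow u)\rightarrow u=u'
  \qquad\text{for } s<u<u'<e.
  \label{eqn:comp}
\end{align}

\begin{lemma}\label{le:one}
  Let $a<b$. Suppose that all elements of $[a,b]$ are idempotent, or that $b$ is
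  idempotent and $K\cap[a,b)=\emptyset$. Then the context with the single entry
  $a$ has no system of pseudo-intents.
\end{lemma}
\begin{proof}
  Let $u\in[a,b)$, $p>u$, and $k\in K$ with $k>u$. In either case, there is an
  idempotent $f$ with $u<f\leq k$, and so $k\otimes p\geq\min(f,p)>u$. Hence
  \begin{align}
    (p\rightarrow u)^*\leq u\quad\text{for } u\in[a,b)\text{ and } p>u.
    \label{eqn:flat}
  \end{align}
  Identify $\LL$-sets with degrees. By~\eqref{eqn:intent} and~\eqref{eqn:flat},
  $p^\du=a$ for $p\leq a$ and $p^\du=1$ for $p>a$. Let $\mathcal{P}$ be a system
  of pseudo-intents. It has at most one element $p$ in $(a,1)$, because every
  $p'\in(p,1)$ violates $p\Rightarrow1$. Choose $u\in(a,b)$, smaller than this
  $p$ if it exists. Then $u$ satisfies $p\Rightarrow1$ by~\eqref{eqn:flat}, and
  it satisfies all formulas with consequent $a$. So the non-intent $u$ is a model
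  of the theory determined by $\mathcal{P}$, a contradiction.
\end{proof}

\begin{lemma}\label{le:two}
  Let $(s,e)$ be a component with $e<1$ and $(s,e)\subseteq K$, and let
  $w\in(s,e)$. Then the context with the single row $\pr{w,e}$ has no system of
  pseudo-intents.
\end{lemma}
\begin{proof}
  For $u\in(w,e)$, the $\LL$-set $\pr{u,1}=(u\rightarrow w)\rightarrow\pr{w,e}$ is
  an intent by~\eqref{eqn:comp}. If $M(y)>w$, then
  $S(M,\pr{w,e})\leq M(y)\rightarrow w<e$, and so $M^\du(z)=1$. Suppose that
  $\mathcal{P}$ is a system of pseudo-intents.

  Let $u\in(w,e)$ and $v\in[e,1)$. Then $\pr{u,v}$ is not an intent, so it
  violates $P\Rightarrow P^\du$ for some $P\in\mathcal{P}$. By~\eqref{eqn:atz},
  there is $k\in K$ with $k\otimes P\subseteq\pr{u,v}$ and
  $k\otimes P^\du(z)>v$. Then $k>e$, so $\min(e,P(y))\leq u$, i.e., $P(y)\leq u$.
  Using the same $k$, we conclude:
  \begin{quote}
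    $(\dagger)$ For all $u\in(w,e)$ and $v\in[e,1)$, there is $P\in\mathcal{P}$
    with $P(y)\leq u$ such that $\pr{u',v}$ violates $P\Rightarrow P^\du$ for all
    $u'\geq P(y)$.
  \end{quote}
  For $v=e$, such a $P$ satisfies $P(y)>w$, since $\pr{w,e}$ is an intent.
  Letting $u$ approach $w$, we find three members $P_i=\pr{p_i,q_i}$ of
  $\mathcal{P}$ with $e>p_1>p_2>p_3>w$.

  We have $q_i<1$ because $\pr{p_i,1}$ is an intent. In fact, $q_i<e$. Otherwise,
  $(\dagger)$ with $u\in(w,p_i)$ and $v=q_i$ would give another member of
  $\mathcal{P}$ whose formula is violated by $P_i$. For $i\neq j$, $P_j$
  satisfies $P_i\Rightarrow P_i^\du$. Since $P_i^\du(z)=1$, this gives
  \begin{align}
    S(P_i,P_j)^*\leq q_j<1.
    \label{eqn:indep}
  \end{align}
  In particular, the $P_i$ are incomparable, so $q_1<q_2<q_3$.
  By~\eqref{eqn:comp}, $S(P_1,P_2)=p_1\rightarrow p_2$ lies in
  $(p_2,e)\subseteq K$, and so~\eqref{eqn:indep} yields $q_2>p_2>s$. Now
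  $s<q_2<q_3<e$. By~\eqref{eqn:comp} again, $S(P_3,P_2)=q_3\rightarrow q_2$ lies
  in $(q_2,e)\subseteq K$. This contradicts~\eqref{eqn:indep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tnorm}]
  Lemma~\ref{le:base} gives \itm{5}$\,\Rightarrow\,$\itm{2}. For
  \itm{2}$\,\Rightarrow\,$\itm{1}, apply Theorem~\ref{th:finite} to a complete
  theory of least cardinality. The implications
  \itm{1}$\,\Rightarrow\,$\itm{3}$\,\Rightarrow\,$\itm{4} are trivial.

  Assume~\itm{4}. By Lemma~\ref{le:one}, no interval of positive length consists
  of idempotents, and $\sup(K\cap(s,e))=e$ for every component $(s,e)$. We show
  that $(s,e)\subseteq K$. Let $a\in(s,e)$. For $k\in K\cap(a,e)$, let $n$ be the
  greatest integer with $k^n>a$. Then $k\otimes a\leq k^{n+1}\leq a$ and
  $k^{n+1}\in K$, so $k\otimes a\leq a^*$. The supremum over $k$ gives
  $a=e\otimes a\leq a^*$, i.e., $a\in K$.

  By Lemma~\ref{le:two}, every component has the upper endpoint $1$. Hence there
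  is exactly one component $(s,1)$. As $[0,s]$ consists of idempotents, $s=0$.
  Thus $\otimes$ is isomorphic to the \L ukasiewicz or the product t-norm, and
  $K=[0,1]$.
\end{proof}

Three examples illustrate the scope of the theorems.

\begin{example}\label{ex:forever}
  Let $L$ be the chain $0=b_0<b_1<\cdots<c<\cdots<a^2<a<1$. Put
  $a^m\otimes a^n=a^{m+n}$, $a^m\otimes b_n=b_{\max(0,n-m)}$, and
  $a^m\otimes c=c$, and let the product of any two elements of $[0,c]$ be $0$.
  This operation distributes over suprema and defines a complete residuated
  lattice with $a\rightarrow b_n=b_{n+1}$ and $a\rightarrow c=c$. With the
  identity as the hedge, the theory
  \begin{align*}
    \Gamma=\bigl\{\{{}^{a\!}/y\}\Rightarrow\{y\},\
    \{z\}\Rightarrow\{{}^{c\!}/y,z,z'\}\bigr\}
  \end{align*}
  is non-redundant and has saturated consequents. At each stage, the only step
  available to the procedure of~\cite{Vy2} changes the second antecedent from
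  $\{{}^{b_n\!}/y,z\}$ to $\{{}^{b_{n+1}\!}/y,z\}$, so the procedure never stops.
  The construction in Theorem~\ref{th:finite} replaces this antecedent by
  $\{{}^{c\!}/y,z\}$ and gives a witnessed theory.
\end{example}

\begin{example}\label{ex:W}
  Any direct product of finite residuated lattices, with a hedge defined
  componentwise, satisfies~\eqref{eqn:W}. Indeed, $G$ contains each tuple with a
  single $1$ and zeros elsewhere. For a linearly ordered example without DCC,
  take $L=\mathbb{Z}\cup\{-\infty,+\infty\}$ with the nilpotent minimum:
  $a\otimes b=\min(a,b)$ if $a>-b$, and $a\otimes b=-\infty$ otherwise. For each
  positive integer $n$, the set $n\otimes L=\{-\infty\}\cup\{1-n,\ldots,n\}$ is
  finite, and the supremum of these $n$ is the unit $+\infty$. Hence, with the
  identity as the hedge, every theory has a witnessed equivalent. With
  globalization on the same lattice, some theory has no non-redundant equivalent
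  by Corollary~\ref{cor:dense}.
\end{example}

\begin{example}\label{ex:goedel}
  Let $L=\{0,0.5,1\}$ with $\otimes=\wedge$ and the identity as the hedge. The
  context with the single row $\pr{0,0}$ has the intents $\pr{0,0}$ and
  $\pr{1,1}$. All non-intents are stable except $\pr{0.5,0}$ and $\pr{0,0.5}$.
  The system given by Corollary~\ref{cor:pseudo} is
  $\{\pr{1,0},\pr{0,1},\pr{0.5,0.5}\}$. The two unstable non-intents form another
  system of pseudo-intents, which is smaller. So the canonical system need not
  determine a minimal base.
\end{example}

\section{Conclusion}\label{sec:concl}
We have examined how far the existence of sets of graded attribute implications
with witnessed non-redundancy extends beyond finite structures of degrees. For
finite theories, it holds over all complete residuated lattices. For arbitrary
theories, it holds under condition~\eqref{eqn:W}, which also provides a canonical
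choice. The condition is necessary whenever the fixed points of the hedge are
linearly ordered. Among continuous t-norms with hedges, systems of pseudo-intents
exist for all finite tables precisely in the \L ukasiewicz and product cases with
the identity as the hedge.

Two questions remain open here. The first is the exact condition when $K$ is not
a chain, where we have proved only that~\eqref{eqn:W} is sufficient. The second
is the analogue of Theorem~\ref{th:tnorm} for left-continuous t-norms, for which
the Mostert--Shields representation is not available.

\end{document}
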